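# Markov Equilibria for Common-Access Resources on Networks with Local Nonlinear Reproduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical agents harvest a resource that migrates on a strongly connected network and grows at each node according to its own concave law. Some nodes may be reserves. The others are open to all agents, whose payoffs are isoelastic and additive across open nodes. We prove that a symmetric stationary Markov perfect equilibrium, in possibly discontinuous strategies, exists at all migration rates, with the nonnegativity constraints allowed to bind. For logarithmic utility we need only mild saturation and curvature conditions on growth. For elasticities above one we also assume that the unharvested resource is viable. For elasticities below one we assume that the agents are few enough and that a reserve feeds each open node. The equilibrium payoff is the value of a single control problem, in which a planner loses a fixed fraction of any catch taken at a nonempty node and none of the inflow caught at an empty one. This gives a sharp, network-independent bound on the welfare loss in this equilibrium, and an exact condition for the loss to vanish.

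**Keywords:** Harvesting, metapopulations, differential games, state constraints, nature reserves.

## 1. Introduction

Fleets that share a fishing ground also depend on the nurseries and protected areas that replenish it. Bioeconomic models describe such systems as networks of patches, each with its own density dependence, linked by dispersal (Sanchirico and Wilen, 2005). To learn how much competition costs in these models, and how much of the cost geography can remove, one needs an equilibrium of a differential game with many nonlinear state variables.

The available solutions rely on special structure. Kaffine and Costello (2011) work in discrete time, with payoffs that make escapement independent of the stock. Fabbri et al. (2020) compare common access, a reserve and territorial rights for two agents in two regions. Fabbri et al. (2024) treat networks with linear growth.

De Feo et al. (2025), our starting point, obtain a closed-form equilibrium with nonlinear growth and one agent at each open node. In their model crowding acts only through the total mass, and each growth law is paired with a particular utility, as in Plourde and Yeung (1989). Every open node must also receive a strong enough inflow from every other node. The state constraints then never bind, and neither payoffs nor total extraction depend on the network.

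Beyond closed forms, the theory of deterministic Markov equilibria is mostly one-dimensional (Dockner and Sorger, 1996; Bressan and Priuli, 2006; Dockner and Wagener, 2014; Jaakkola and Wagener, 2023). Cai et al. (2025) compute equilibria of a nonlinear commons game with two state variables, and assume that they exist.

In this paper we solve the *common-access* game. There are $f$ identical agents, each of whom may harvest at every open node, and utility is isoelastic and additive across those nodes. Growth is concave and specific to each node, and it need not be related to the utility. The network is strongly connected but may be sparse, and migration may be arbitrarily slow. Under Hypotheses (N), (G) and (U) below, we construct a symmetric Markov perfect equilibrium in which each agent receives

$$V(x)=\max\int_0^\infty e^{-\rho t}\sum_{k\text{ open}}u\Big(\beta(X_k)\frac{C_k}{f}\Big)dt,\qquad \beta(0)=1,\quad \beta(s)=\eta\ \text{ for }s>0$$

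(Theorem 1). The maximum is over all feasible paths $C$ of total extraction, and $X$ is the resulting stock. The constant $\eta<1$ depends only on $f$ and on the elasticity $\sigma$ of marginal utility. Hypothesis (U) adds no restriction when $\sigma=1$. For $\sigma>1$ it requires a viable resource. For $\sigma<1$ it requires $f(1-\sigma)<1$ and an edge from a reserve into each open node.

In this equilibrium, competition never costs more than a fraction $1-\eta$ of the first-best catch. It costs nothing exactly when the planner would keep the open nodes empty and live on the spillover from the reserves (Corollary 1). With one open node, this becomes a comparison between a Perron–Frobenius eigenvalue and the discount rate (Corollary 2). We know of no earlier existence theorem for Markov equilibria of a deterministic network harvesting game in continuous time that allows local nonlinear growth, arbitrary migration rates and binding state constraints.

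Several ingredients are classical. Symmetry reduces the Hamilton–Jacobi–Bellman (HJB) system to one equation. For a single stock, the proportionality between competitive and cooperative extraction can be read from the standard equations for smooth equilibria (see Rincón-Zapatero et al., 1998). Auxiliary control problems are familiar for open-loop equilibria (Dechert and O'Donnell, 2006). We use semiconvexity as in Cannarsa and Sinestrari (2004), and our construction of trajectories is in the spirit of Bressan et al. (1989). The jump of $\beta$ at zero is analogous to the flux limiters of Imbert and Monneau (2017).

The new steps are a rule for choosing the strategy where $V$ is not differentiable, and estimates that carry the construction to the boundary. We do not claim that the equilibrium is unique, and we do not solve the game with exclusive territories.

Section 2 presents the model, and Section 3 the planner's problem and the auxiliary problem. Section 4 states the results on the game, and Section 5 concludes. All proofs are in Appendix A.

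## 2. The Model

The nodes are $N=\{1,\dots,n\}$. A nonempty set $F\subset N$ is open to harvesting, and $R=N\setminus F$ is the possibly empty set of reserves. Vectors in $\mathbb R^F$ are identified with vectors in $\mathbb R^n$ that vanish on $R$. Inequalities between vectors hold componentwise, and $\mathbf e=(1,\dots,1)^\top$.

**Hypothesis (N).** The flow from node $j$ to node $k$ is $b_{jk}x_j$, with $b_{jk}\ge0$ and $b_{kk}=0$. The network is strongly connected.

**Hypothesis (G).** The growth function $g_k$ of node $k$ is continuous and concave on $[0,\infty)$ and $C^2$ on $(0,\infty)$. It vanishes at $0$ and is negative for large stocks. On each interval $(0,\bar s]$ there is a constant $K$ such that
$$s^2|g_k''(s)|\le K\big(g_k(s)-sg_k'(s)\big).$$

**Example 1.** Let $r,\delta>0$. Hypothesis (G) holds for $rs-\delta s^\alpha$ with $\alpha>1$, for $rs^\alpha-\delta s$ with $0<\alpha<1$, and for $rs-\delta s\log s$. These are the three families of De Feo et al. (2025), now applied node by node. It also holds for pure decay $-\delta s$. Different nodes may follow different laws.

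The inflow and the net natural increase at node $k$ are
$$I_k(x)=\sum_jb_{jk}x_j,\qquad G_k(x)=g_k(x_k)+I_k(x)-d_kx_k,\qquad d_k=\sum_jb_{kj}.\tag{1}$$
An *admissible pair* $(X,C)$ from $x$ consists of a locally integrable $C:[0,\infty)\to\mathbb R^F_+$ and a locally absolutely continuous $X$ such that
$$\dot X=G(X)-C\ \text{ a.e.},\qquad X(0)=x,\qquad X(t)\ge0.\tag{2}$$

There are $f\ge2$ agents. A *play* is an admissible pair together with a measurable decomposition $C=c^1+\dots+c^f$, where $c^i(t)\in\mathbb R^F_+$. Agent $i$ receives
$$J(c^i)=\int_0^\infty e^{-\rho t}U(c^i(t))\,dt,\qquad U(c)=\sum_{k\in F}u(c_k),\qquad\rho>0.\tag{3}$$
With one open node this is the usual fish war on a common ground, supplied by an arbitrary system of reserves. With several open nodes, each agent has diminishing returns at each site.

**Hypothesis (U).** One of the following holds.

- (U1) $u(c)=\log c$. In this case we set $\sigma=1$.
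- (U2) $u(c)=c^{1-\sigma}/(1-\sigma)$ with $\sigma>1$, and the resource is *viable*: $G(\zeta)>0$ for some $\zeta>0$.
- (U3) $u(c)=c^{1-\sigma}/(1-\sigma)$ with $1-1/f<\sigma<1$, and every open node has an incoming edge from a reserve.

For $\sigma\ge1$ we set $u(0)=-\infty$. Viability keeps payoffs finite. The inequality $\sigma>1-1/f$ is also required by De Feo et al. (2025).

A reserve that starts nonempty stays nonempty. We therefore use the state space $S$ below, together with two of its subsets:
$$S=\{x\ge0:\ x_k>0\ \ \forall k\in R\},\qquad \Omega=\{x\in S:\ x_k+I_k(x)>0\ \ \forall k\in F\},\qquad P=\{x>0\}.$$
Thus $P\subset\Omega\subset S$, and $\Omega$ is open in $S$. Under (U3), $\Omega=S$.

## 3. The Social Planner Problem and an Auxiliary Problem

For $\theta\in(0,1]$, let
$$W_\theta(x)=\sup_{(X,C)}\int_0^\infty e^{-\rho t}\,U(\theta C/f)\,dt,\tag{4}$$
where the supremum is over admissible pairs from $x$. A utilitarian planner shares the catch equally, so $W=W_1$ is the first-best payoff per agent. At points of $P$ where $W$ is differentiable, the planner's extraction per agent is $\psi^*_k=(f\,\partial_kW)^{-1/\sigma}$.

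Set $S_*=\{x\in S:W(x)>-\infty\}$. From a state outside $S_*$, every play gives every agent $-\infty$.

**Table 1**

| utility | $\kappa$ | $\mu=f/\kappa$ | $\eta$ |
|---|---|---|---|
| $\sigma\ne1$ | $\dfrac{1+f(\sigma-1)}{\sigma}$ | $\dfrac{f\sigma}{1+f(\sigma-1)}$ | $f\,\kappa^{\sigma/(1-\sigma)}$ |
| $\sigma=1$ | $1$ | $f$ | $f\,e^{1-f}$ |

With the constants of Table 1 we have $0<\kappa<f$. Put $\beta(0)=1$ and $\beta(s)=\eta$ for $s>0$. The *auxiliary problem* is
$$V(x)=\sup_{(X,C)}\int_0^\infty e^{-\rho t}\sum_{k\in F}u\Big(\beta(X_k(t))\frac{C_k(t)}{f}\Big)dt.\tag{5}$$

Its link with the game comes from an elementary identity. For scalars $c>0$ and $C\ge0$, set
$$\ell_0(C)=u(\eta C/f),\qquad \ell_1(C)=u(C/f),\qquad \mathcal T(c,C)=u(c)+u'(c)(C-fc).\tag{6}$$

**Lemma 1.** *The line $\mathcal T(c,\cdot)$ is tangent to $\ell_0$ at $C=\kappa c$. Hence $\mathcal T(c,C)\ge\ell_0(C)$ for all $C$, and $\eta<1$. If $C\ge fc$, then $\mathcal T(c,C)\ge\ell_1(C)$.*

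A smooth symmetric equilibrium value $v$ would satisfy, in $P$,
$$\rho v=\langle\nabla v,G\rangle+\sum_{k\in F}\big[u(c_k)-fc_k\,\partial_kv\big],\qquad u'(c_k)=\partial_kv.\tag{7}$$
By Lemma 1, the bracket equals $\max_C\{\ell_0(C)-C\partial_kv\}$. So (7) is the Bellman equation of (5) away from the boundary.

The maximum is attained at $C=\kappa c_k$, whereas the agents together take $fc_k$. The game and the auxiliary problem therefore share a value function but, in general, not their trajectories. Equilibrium paths have to be constructed separately.

## 4. Strategic Interaction

A *strategy* is a Borel map $\psi:S\to\mathbb R^F_+$, bounded on bounded sets, such that $f\psi_k(x)\le I_k(x)$ whenever $x_k=0$. If all agents use $\psi$, the stock obeys the closed-loop equation
$$\dot X=G(X)-f\psi(X)\ \text{ a.e.},\qquad X(0)=x,\qquad X\ge0.\tag{8}$$

With discontinuous strategies, a deviation might be excluded merely because it generates no trajectory. To avoid this, we test deviations against the whole Krasovskii regularization
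$$\overline\psi(x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{\psi(y):y\in S,\ |y-x|<\delta\},$$
which contains $\psi(x)$.

**Definition 1 (Markov Perfect Equilibrium).** A strategy $\psi$ is a *symmetric Markov perfect equilibrium with value $v$* if the following hold for every $x\in S_*$.

- (E1) Equation (8) has a solution along which each agent receives $v(x)$.
- (E2) In every play from $x$ in which $c^j(t)\in\overline\psi(X(t))$ a.e. for all $j\ne i$, agent $i$ receives at most $v(x)$.

The equilibrium path must thus solve (8) in the ordinary sense. A deviator may use any feasible control, and may even choose how the rivals' discontinuities are resolved.

### 4.1. Existence of a symmetric equilibrium

**Theorem 1 (Existence and Value of the Equilibrium).** *Assume (N), (G) and (U), and let $V$ be given by (5).*

*(i) $V$ is finite exactly on $S_*$, and there the supremum in (5) is attained. Moreover $\Omega\subset S_*$, and $V$ is nondecreasing on $S$ and locally Lipschitz on $\Omega$.*

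*(ii) There is a symmetric Markov perfect equilibrium $\psi$ with value $V$. At every $x\in P$ where $V$ is differentiable, hence almost everywhere,*
$$\psi_k(x)=\big(\partial_kV(x)\big)^{-1/\sigma},\qquad k\in F.\tag{9}$$

*(iii) Let $x\in S_*$. Every solution of (8) that spends zero time at the origin gives each agent $V(x)$. If there is at least one reserve, this covers all solutions.*

Where $V$ has a kink, several extraction vectors are candidates for $\psi(x)$. We choose, among the feasible candidates, one with the *lowest current utility*. The reason is the following revealed-preference inequality.

**Lemma 2.** *Let $c>0$ maximize $U(\cdot)-\langle p,\cdot\rangle$ on a convex set $A\subset\mathbb R^F_+$. Let $c^1,\dots,c^f\in A$ have sum $C$, and suppose that $U(c^j)\ge U(c)$ for $j\ge2$. Then*
$$U(c)+\langle p,C-fc\rangle\ge U(c^1),$$
*and the inequality is strict unless $c^1=c$.*

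The inequality deters deviations. Its equality case will show that limits of approximate paths solve (8) exactly.

### 4.2. Bounded harvesting capacity

We obtain Theorem 1 as a limit of games with bounded effort. For $q>0$, the *$q$-game* has state space $P$, and every agent is subject to
$$0\le c^i_k\le a_k(X),\qquad a_k(x)=\tfrac1fI_k(x)+qx_k.\tag{10}$$
Definition 1 applies with $P$ in place of $S$ and $S_*$. For $a>0$, define
$$\ell(a,C)=\begin{cases}\ell_0(C),&0\le C\le\kappa a,\\ \mathcal T(a,C),&\kappa a\le C\le fa,\end{cases}\tag{11}$$
and let
$$V^q(x)=\sup\Big\{\int_0^\infty e^{-\rho t}\sum_{k\in F}\ell(a_k(X),C_k)\,dt:\ (X,C)\text{ admissible from }x,\ C\le fa(X)\Big\}.\tag{12}$$

**Theorem 2.** *Assume (N), (G) and (U). For every $q>0$, the $q$-game has a symmetric Markov perfect equilibrium $\psi^q$ with value $V^q$. As $q\to\infty$, $V^q\to V$ locally uniformly on $P$.*

### 4.3. The cost of competition

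The results of this subsection concern the equilibrium of Theorem 1. If $x\in S$ vanishes on $F$, the *spillover pair* from $x$ is the admissible pair with $X_k\equiv0$ and $C_k=I_k(X)$ for all $k\in F$. For any $x\in S$, let $W^{\rm sp}(x)$ be the payoff per agent of the spillover pair that starts with the reserve stocks of $x$.

**Corollary 1.** *Assume (N), (G) and (U), and let $x\in S_*$.*

*(i) $\max\{W_\eta(x),W^{\rm sp}(x)\}\le V(x)\le W(x)$.*

*(ii) $V(x)=W(x)$ if and only if $x$ vanishes on $F$ and the spillover pair from $x$ is optimal for the planner.*

*(iii) If $n=1$ and $\sigma\ge1$, then $V=W_\eta$. On any network, $\psi(x)=\mu\,\psi^*(x)$ at every $x\in P$ where $V(x)=W_\eta(x)$ and both $V$ and $W$ are differentiable.*

For $\sigma\ge1$, a single homogeneous stock is therefore the worst case among all the networks and growth laws considered here. Two agents always obtain the equivalent of at least $2/e$ of the first-best catch when $\sigma=1$, and at least $8/9$ of it when $\sigma=2$. The factor $\mu$ is exactly the ratio of the competitive to the cooperative extraction coefficient in each of the three cases solved by De Feo et al. (2025).

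For $\sigma\ge1$ we have $\eta\to0$ as $f\to\infty$, so the loss from a single stock becomes total. By contrast, a finite $W^{\rm sp}(x)$ is equivalent to a positive fraction of the first-best catch that does not depend on $f$. Reserves then limit the loss however many agents there are. They can also remove it entirely.

**Corollary 2.** *Assume (N), (G) and (U), with $n\ge2$, $F=\{1\}$ and $g_1'(0)<\infty$. Let $\bar x\in S$ satisfy $\bar x_1=0$ and $G_k(\bar x)=0$ for all $k\in R$. Let $\lambda$ be the dominant eigenvalue of the Jacobian of $G$ at $\bar x$. Then*
$$V(\bar x)=W(\bar x)\quad\Longleftrightarrow\quad\lambda\le\rho.$$

The condition involves neither $f$ nor $\sigma$.

**Example 2.** Take two nodes with $b_{12}=b_{21}=b$, and a reserve with $g_2(s)=rs(1-s)$, where $r>b$. Then $\bar x=(0,1-b/r)$. The equilibrium is efficient from $\bar x$ if and only if
$$(\rho+b-g_1'(0))(\rho+r-b)\ge b^2.$$

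## 5. Conclusions

Under our hypotheses, the common-access game has a Markov perfect equilibrium whose value solves one control problem, whatever the migration rates. In that problem, competition acts as a constant proportional loss that is waived at empty nodes. The network therefore changes the efficiency of this equilibrium only through the state constraints, which interior closed-form solutions leave inactive.

Our proofs use symmetry of access and concavity of growth. Exclusive territories and Allee effects lie outside their scope.

## References

Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*. Springer, 3rd edition.

Bressan, A., Cellina, A., and Colombo, G. (1989). Upper semicontinuous differential inclusions without convexity. *Proceedings of the American Mathematical Society*, 106:771–775.

Bressan, A. and Priuli, F. S. (2006). Infinite horizon noncooperative differential games. *Journal of Differential Equations*, 227:230–257.

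Cai, Y., Xepapadeas, A., and de Zeeuw, A. (2025). Solving Nash equilibria in nonlinear differential games for common-pool resources. arXiv:2506.06646.

Cannarsa, P. and Sinestrari, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser.

Dechert, W. D. and O'Donnell, S. I. (2006). The stochastic lake game: A numerical solution. *Journal of Economic Dynamics and Control*, 30:1569–1587.

De Feo, F., Fabbri, G., Faggian, S., and Freni, G. (2025). Centralized and competitive extraction for distributed renewable resources with nonlinear reproduction. arXiv:2510.25398.

Dockner, E. J. and Sorger, G. (1996). Existence and properties of equilibria for a dynamic game on productive assets. *Journal of Economic Theory*, 71:209–227.

Dockner, E. J. and Wagener, F. (2014). Markov perfect Nash equilibria in models with a single capital stock. *Economic Theory*, 56:585–625.

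Fabbri, G., Faggian, S., and Freni, G. (2020). Policy effectiveness in spatial resource wars: A two-region model. *Journal of Economic Dynamics and Control*, 111:103818.

Fabbri, G., Faggian, S., and Freni, G. (2024). On competition for spatially distributed resources in networks. *Theoretical Economics*, 19:743–781.

Imbert, C. and Monneau, R. (2017). Flux-limited solutions for quasi-convex Hamilton–Jacobi equations on networks. *Annales Scientifiques de l'École Normale Supérieure*, 50:357–448.

Jaakkola, N. and Wagener, F. (2023). Differential games of public investment. Working paper.

Kaffine, D. T. and Costello, C. (2011). Unitization of spatially connected renewable resources. *The B.E. Journal of Economic Analysis and Policy*, 11(1).

Plourde, C. and Yeung, D. (1989). Harvesting of a transboundary replenishable fish stock: A noncooperative game solution. *Marine Resource Economics*, 6:57–70.

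Rincón-Zapatero, J. P., Martínez, J., and Martín-Herrán, G. (1998). New method to characterize subgame perfect Nash equilibria in differential games. *Journal of Optimization Theory and Applications*, 96:377–395.

Rudin, W. (1987). *Real and Complex Analysis*. McGraw-Hill, 3rd edition.

Sanchirico, J. N. and Wilen, J. E. (2005). Optimal spatial management of renewable resources: Matching policy scope to ecosystem scale. *Journal of Environmental Economics and Management*, 50:23–46.

## Appendix A. Technical Proofs

### A.1. Preliminaries

**Proof of Lemma 1.** For $\sigma\ne1$ we have $\ell_0=\kappa^\sigma u$. Hence $\ell_0'(\kappa c)=u'(c)$ and $\ell_0(\kappa c)=\kappa u(c)$. Since $\kappa-f=-(f-1)/\sigma$,
$$\mathcal T(c,\kappa c)=u(c)\big[1+(1-\sigma)(\kappa-f)\big]=\kappa u(c).$$
For $\sigma=1$, tangency is immediate from $\ell_0=\log+1-f$.

Strict concavity gives $\mathcal T(c,C)>\ell_0(C)$ for $C\ne\kappa c$. At $C=fc$ this reads $u(c)>u(\eta c)$, so $\eta<1$. If $C\ge fc$, then $\mathcal T(c,C)\ge u(c)+u'(c)(C/f-c)\ge u(C/f)$. ∎

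**Proof of Lemma 2.** For each $j$ we have $\langle p,c^j-c\rangle\ge U(c^j)-U(c)$. By strict concavity, the inequality is strict unless $c^j=c$. Sum over $j$. ∎

From now on, fix $q_0>0$ and let $q\ge q_0$. Unless stated otherwise, $K$ denotes constants that may depend on the data, on $q_0$ and on an upper bound for the initial state, but not on $q$. We use three facts throughout.

*Bounds.* By (G), $g_k(s)\le K-\epsilon s$ for some $\epsilon>0$. Migration conserves mass, so summing the components of (2) gives
$$|X(t)|\le K,\qquad\int_t^{t+1}\big(|C|+|\dot X|\big)\,ds\le K.$$
Since $u(s)\le K+s$, all payoffs are defined in $[-\infty,K]$. Also $g_k(s)\ge-Ks$ on bounded intervals. Hence $S$ is invariant, and so is $P$ under (10).

*Empty nodes.* For a.e. $t$,
$$X_k(t)=0\quad\Longrightarrow\quad\dot X_k(t)=0\ \text{ and }\ C_k(t)=I_k(X(t)).\tag{13}$$

*Comparison.* The field $G$ is concave, and its Jacobian on $P$ has nonnegative off-diagonal entries. So Kamke's comparison principle applies: if $Y$ stays in $P$ and $\dot Y\le G(Y)-C$, then the solution of (2) from any $x\ge Y(0)$ exists for all times and satisfies $X\ge Y$.

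**Lemma 3 (Closure).** *Let $(X^m,C^m)$ be admissible pairs with $X^m(0)\to x$ and $C^m$ uniformly bounded. Along a subsequence, $X^m\to X$ locally uniformly and $C^m\to C$ in the weak-star sense, where $(X,C)$ is admissible from $x$.*

*Let $w^m$ be measurable functions, uniformly bounded above. Let $L_t:\mathbb R^F_+\to[-\infty,\infty)$ be concave, upper semicontinuous and jointly measurable. Suppose that, for a.e. $t$, every limit point $(C',w')$ of $(C^m(t),w^m(t))$ satisfies $w'\le L_t(C')$. Then $\liminf_m w^m(t)\le L_t(C(t))$ a.e., and for $T\le\infty$,*
$$\limsup_m\int_0^Te^{-\rho t}w^m\,dt\le\int_0^Te^{-\rho t}L_t(C(t))\,dt.$$

*Proof.* The first claim follows from the Arzelà–Ascoli and Banach–Alaoglu theorems.

For the second, pass to a subsequence that realizes the $\limsup$. By Mazur's lemma, some convex combinations of the $C^j$ with $j\ge m$ converge to $C$ a.e. Let $\tilde w^m$ be the same combinations of the $w^j$. For every affine majorant $A$ of $L_t$, the hypothesis gives $\limsup_m[w^m(t)-A(C^m(t))]\le0$. Therefore $\limsup_m\tilde w^m(t)\le A(C(t))$. Taking the infimum over $A$ gives
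$$\liminf_m w^m(t)\le\limsup_m\tilde w^m(t)\le L_t(C(t)).$$
Fatou's lemma applied to $\tilde w^m$ completes the proof. ∎

### A.2. The control problem with bounded capacity

By Lemma 1, $\ell(a,\cdot)$ is concave and increasing, and $\ell_0\le\ell(a,\cdot)\le\ell_1$. The second inequality holds on $[\kappa a,fa]$ because it holds at both endpoints and $\ell_1$ is concave.

For $p\ge0$, put $c(a,p)=\min\{a,p^{-1/\sigma}\}$. This is the maximizer of $u(c)-pc$ on $[0,a]$. Lemma 1 gives
$$h(a,p):=\max_{0\le C\le fa}\{\ell(a,C)-pC\}=u(c)-fpc,\qquad c=c(a,p),\tag{14}$$
and every maximizer lies in $[\kappa c,fc]$. We write $c^q(x,p)$ for the vector with components $c(a_k(x),p_k)$, $k\in F$.

Parametrize the controls in (12) by $C_k=\gamma_k(t)a_k(X)$, where $\gamma_k\in[0,f]$ on $F$ and $\gamma_k=0$ on $R$. Call the resulting payoff $J^q(x,\gamma)$. Note that $\ell(a,\gamma a)$ equals $a^{1-\sigma}\ell(1,\gamma)$ if $\sigma\ne1$, and $\log a+\ell(1,\gamma)$ if $\sigma=1$.

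We have the following lower bounds.

- If $\sigma<1$, then $V^q\ge0$.
- If $\sigma=1$, the control $C_k=q_0X_k$ gives $V^q(x)\ge-K(1+|\log\min_kx_k|)$.
- If $\sigma>1$, then $G(s\zeta)\ge sG(\zeta)>0$ for $s\in(0,1]$. A small constant extraction therefore keeps $X\ge s\zeta$. So $V^q$ is bounded below on $\{x\ge s\zeta\}$, uniformly in $q$.

Thus the $V^q$ are locally bounded on $P$, uniformly in $q$. Moreover, if $\tilde X$ is an unharvested trajectory in $P$ and $\epsilon\in(0,1)$, then
$$V^q(\epsilon\tilde X(t))\ge-K'(1+t),\tag{15}$$
where $K'$ is independent of $q$ and $t$.

Optimal controls exist. To see this, apply Lemma 3 to a maximizing sequence, with $L_t(C)=\sum_k\ell(a_k(X(t)),C_k)$ extended by $-\infty$ outside its domain.

Below, $xe^z$ denotes the vector with components $x_ke^{z_k}$.

**Lemma 4.** *$V^q$ is locally Lipschitz and nondecreasing on $P$. There is a correspondence $D^q$ from $P$ to $\mathbb R^n_+$, with nonempty values and closed graph, such that for all $p\in D^q(x)$ and $|z|\le1$,*
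$$p_kx_k\le K(1+|V^q(x)|),\qquad V^q(xe^z)\ge V^q(x)+\sum_kp_kx_kz_k-K(1+|V^q(x)|)|z|^2,\tag{16}$$
$$\rho V^q(x)=\langle p,G(x)\rangle+\sum_{k\in F}h(a_k(x),p_k).\tag{17}$$

*Proof.* Fix $\gamma$. The state equation reads
$$\dot X_k=g_k(X_k)+\sum_j\tilde b_{jk}X_j-(d_k+q\gamma_k)X_k,\qquad\tilde b_{jk}=(1-\gamma_k/f)\,b_{jk}\ge0.$$
Start it from $xe^{sz}$ with $|z|\le1$. Put $\xi_k=\partial_sX_k/X_k$, $\chi_k=\partial_s^2X_k/X_k$ and $\omega_k=g_k(X_k)/X_k-g_k'(X_k)\ge0$. Differentiation gives
$$\dot\xi_k=\sum_j\tilde b_{jk}\frac{X_j}{X_k}(\xi_j-\xi_k)-\omega_k\xi_k,$$
$$\dot\chi_k=\sum_j\tilde b_{jk}\frac{X_j}{X_k}(\chi_j-\chi_k)-\omega_k\chi_k+X_kg_k''(X_k)\,\xi_k^2,$$
with $\xi_k(0)=z_k$ and $\chi_k(0)=z_k^2$. By (G), $|X_kg_k''(X_k)|\le K\omega_k$. Comparison with constants yields $|\xi_k|\le1$ and $|\chi_k|\le K$ for all $t$. It also yields $\xi\ge0$ when $z\ge0$.

Each $a_k$ is linear with nonnegative coefficients, so $|\partial_sa_k|\le a_k$ and $|\partial_s^2a_k|\le Ka_k$. The first two $s$-derivatives of $\ell(a_k,\gamma_ka_k)$ are therefore bounded by $K$ if $\sigma=1$, and by $K|\ell|$ if $\sigma\ne1$. In the second case $\ell$ has constant sign. Consequently, if $J^q(x,\gamma)$ is finite, then $z\mapsto J^q(xe^z,\gamma)$ is $C^2$ and nondecreasing. Its first two derivatives are bounded by $K(1+|J^q(x,\gamma)|)$ for $|z|\le1$.

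Now let $\gamma$ be optimal at $x$, and set $p=\nabla_xJ^q(x,\gamma)\ge0$. Since $V^q\ge J^q(\cdot,\gamma)$ with equality at $x$, we obtain (16). This holds at every $x$, so $V^q$ is locally Lipschitz. Its gradient equals $p$ wherever it exists, so $V^q$ is nondecreasing.

We record a consequence of (16). Suppose that a curve $X$ and the function $V^q\circ X$ are both differentiable at $t>0$, and that $p$ satisfies (16) at $X(t)$. Taking increments of both signs gives
$$\tfrac{d}{dt}V^q(X(t))=\langle p,\dot X(t)\rangle.\tag{18}$$

Dynamic programming with constant controls $\gamma'>0$, combined with (16), gives "$\ge$" in (17). For the converse, let $(X,C)$ be the optimal pair and set $p(t)=\nabla_xJ^q(X(t),\gamma(t+\cdot))$. Differentiate with respect to $x$ the identity
$$J^q(x,\gamma)=\int_0^te^{-\rho s}\sum_k\ell(a_k,\gamma_ka_k)\,ds+e^{-\rho t}J^q(X(t),\gamma(t+\cdot)).$$
This shows that $p(t)$ is locally absolutely continuous and solves the usual adjoint equation. Tails of optimal controls are optimal, so (18) gives, for a.e. $t$,
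$$\rho V^q(X)=\langle p,G(X)\rangle+\sum_{k\in F}\big[\ell(a_k,C_k)-p_kC_k\big].$$
Compare this with the inequality "$\ge$" in (17) at $(X(t),p(t))$. It follows that $C_k(t)$ attains the maximum in (14), and that (17) holds at $(X(t),p(t))$, for a.e. $t$. By continuity, (17) holds at $t=0$.

Finally, let the graph of $D^q$ be the closure in $P\times\mathbb R^n$ of the set of pairs $(x,\nabla_xJ^q(x,\gamma))$ with $\gamma$ optimal at $x$. Both (16) and (17) pass to the closure. ∎

The next estimate excludes impulsive harvesting as $q\to\infty$.

**Lemma 5.** *We have $c^q(x,p)\le K\mathbf e$ for all $p\in D^q(x)$. Optimal controls in (12) satisfy $C\le K\mathbf e$ a.e.*

*Proof.* Take an optimal pair, with $\gamma$ and $p(t)$ as above, and set $c(t)=c^q(X(t),p(t))$. This function is continuous, and $\kappa c\le C\le fc$ a.e. Tails are optimal and trajectories are bounded, so it suffices to bound $c_k(0)$ for each $k\in F$.

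For $j\in F$, let $\Lambda_j(t)$ be the derivative of $a\mapsto\ell(a,\gamma_j(t)a)-p_j(t)\gamma_j(t)a$ at $a=a_j(X(t))$. Put $\Lambda_j=0$ for $j\in R$, and $\nu_j=p_j+\Lambda_j/f$ for all $j$. The adjoint equation is
$$\dot p_k=(\rho-\partial_kG_k)\,p_k-q\Lambda_k-\sum_jb_{kj}\nu_j.\tag{19}$$

For a.e. $t$, the smooth function $(a,p)\mapsto\ell(a,\gamma_j(t)a)-p\gamma_j(t)a$ touches $h$ from below at $(a_j,p_j)$. This has two consequences.

First, $\frac d{dt}h(a_j,p_j)=\Lambda_j\dot a_j-C_j\dot p_j$ a.e.

Second, $\Lambda_j$ lies between the one-sided derivatives of $h(\cdot,p_j)$. By (14), it equals $u'(c_j)-fp_j$ if $p_j<u'(a_j)$, and $0$ if $p_j>u'(a_j)$. If $p_j=u'(a_j)$, it lies between these two values. In all cases
$$u'(c_j)/f\le\nu_j\le u'(c_j),\qquad j\in F.$$
On $R$ we have $\nu_j=p_j\ge0$.

Consider the part of the Hamiltonian that belongs to node $k$:
$$E=h(a_k,p_k)+p_kG_k=u(c_k)-p_k(fc_k-G_k).$$
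Using (19) and $\dot a_k=\dot I_k/f+q\dot X_k$, we find that the terms containing $q$ cancel:
$$\dot E=\nu_k\dot I_k+\dot X_k\Big(\rho p_k-\sum_jb_{kj}\nu_j\Big).$$

Let $K_0$ bound $|G|$ on the bounded set that contains the trajectories. Choose $c_0$ with $\kappa c_0\ge K_0$ and $(1-\sigma)(f+K_0/c_0)<1$. While $c_k\ge c_0$, we have $\dot X_k\le0$. Since also $0\le p_k\le u'(c_k)$, it follows that
$$\dot E\ge-u'(c_k)\big(|\dot I_k|+\rho|\dot X_k|\big),$$
$$u(c_k)\ge E\ge u(c_k)-(f+K_0/c_0)\,c_ku'(c_k)=u(\alpha c_k),$$
for a constant $\alpha\in(0,1)$. Hence $w=u^{-1}(E)$ lies in $[\alpha c_k,c_k]$. Because $u'(c_k)\le u'(w)$, it satisfies $\dot w\ge-|\dot I_k|-\rho|\dot X_k|$.

The integral of $|\dot I_k|+\rho|\dot X_k|$ over $[0,1]$ is at most a constant $K_1$. Suppose that $\alpha c_k(0)-K_1>c_0$. By continuity, $c_k\ge w\ge\alpha c_k(0)-K_1$ on all of $[0,1]$. Therefore
$$\kappa\big(\alpha c_k(0)-K_1\big)\le\int_0^1C_k\,dt\le K.$$
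In either case $c_k(0)$ is bounded independently of $q$. ∎

### A.3. Proof of Theorem 2: existence

The convergence statement is proved in Step 4 of Section A.4.

Let $\Psi^q(x)=\{c^q(x,p):p\in D^q(x)\}$. This correspondence has closed graph, and it is locally bounded above and away from zero. By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), there is a Borel selection $\psi^q(x)$ of the minimizers of $U$ on $\Psi^q(x)$. The function $U\circ\psi^q$ is lower semicontinuous.

*Deviations.* Consider a play of the $q$-game with $J(c^1)>-\infty$, and suppose that
$$U(c^j(t))\ge U(\psi^q(X(t)))\quad\text{a.e., for all }j\ge2.\tag{20}$$
Rivals whose controls lie in $\overline{\psi^q}(X(t))$ satisfy (20), because $U\circ\psi^q$ is lower semicontinuous and the upper level sets of $U$ are closed and convex.

Choose $p\in D^q(X(t))$ with $c^q(X(t),p)=\psi^q(X(t))$. By (14), (17), (18) and Lemma 2, for a.e. $t$,
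$$\rho V^q(X)-\tfrac d{dt}V^q(X)=U(\psi^q(X))+\langle p,C-f\psi^q(X)\rangle\ge U(c^1).$$
The inequality is strict unless $c^1=\psi^q(X)$. The tail of the play is feasible in (12), so
$$e^{-\rho T}V^q(X(T))\ge\int_T^\infty e^{-\rho t}\sum_k\ell_0(c^1_k)\,dt\longrightarrow0.$$
Integration gives $J(c^1)\le V^q(x)$, with equality only if $c^1=\psi^q(X)$ a.e. This proves (E2).

*The equilibrium path.* Fix $\tau>0$ and let $t_j=j\tau$. On $[t_j,t_{j+1})$, keep $\gamma$ constant at the value for which $C^\tau(t_j)=f\psi^q(X^\tau(t_j))$. On $[0,T]$ these paths stay in a compact subset of $P$. With error terms that depend on $x$, $q$ and $T$, (16) and (17) give
$$V^q(X^\tau(t_{j+1}))\ge(1+\rho\tau)V^q(X^\tau(t_j))-\tau U(\psi^q(X^\tau(t_j)))-O(\tau^2).$$
Discounting and summing,
$$e^{-\rho T}V^q(X^\tau(T))+\int_0^Te^{-\rho t}U(C^\tau/f)\,dt\ge V^q(x)-O(\tau).$$

Let $\tau\to0$ and apply Lemma 3 with $w^\tau=U(C^\tau/f)$ and $L_t(C)=U(C/f)$. Then let $T\to\infty$, using that $V^q$ is bounded above. We obtain a pair $(X,C)$ with $C\le fa(X)$ and $J(C/f)\ge V^q(x)$. Lemma 3 and lower semicontinuity also give $U(C/f)\ge U(\psi^q(X))$ a.e.

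The play in which every agent takes $C/f$ thus satisfies (20) and attains the upper bound $V^q(x)$. Hence $C=f\psi^q(X)$ a.e., which proves (E1). ∎

### A.4. Proof of Theorem 1

**Step 1. The limit function.** Let $x^0\in\Omega$ and $Z=\{k:x^0_k=0\}$, a subset of $F$. Let $Q$ be the intersection of $P$ with a small ball around $x^0$. For some $\delta>0$ we have, on $Q$, $fa_k\ge\delta$ for $k\in F$ and $G_k\ge2\delta$ for $k\in Z$. For $x\in Q$ and $p\in D^q(x)$, (14) and (17) give
$$\rho V^q(x)\ge\langle p,G(x)\rangle+\sum_{k\in F}\big(\ell_0(\delta)-\delta p_k\big).$$
The components $p_k$ with $k\notin Z$ are controlled by (16). The displayed inequality then controls those with $k\in Z$. Thus $|p|\le K_Q(1+|V^q(x)|)$, with $K_Q$ independent of $q$.

By Gronwall's lemma on the convex set $Q$, the $V^q$ are uniformly bounded and uniformly Lipschitz there. Hence $p$ is bounded, and $c^q(x,p)$ is bounded away from zero, uniformly in $q$ and $x\in Q$.

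Extend each $V^q$ continuously to $\Omega$. Every sequence $q\to\infty$ has a subsequence $q_m$ along which $V^{q_m}$ converges locally uniformly on $\Omega$. The limit $v$ is locally Lipschitz and nondecreasing. Extend it to $S$ by
$$v(x)=\lim_{\epsilon\downarrow0}v(x+\epsilon\mathbf e)\in[-\infty,\infty).$$
Then $v$ is nondecreasing and upper semicontinuous on $S$. Passing to the limit in (16) gives, whenever $v(x)$ is finite and $\epsilon>0$ is small,
$$v((1-\epsilon)x)\ge v(x)-K\epsilon\,(1+|v(x)|).\tag{21}$$

**Step 2. The strategy.** For $x\in\Omega$, let $\mathcal L(x)$ be the set of limits of pairs $(c^q(y,p),p)$, where $q\to\infty$ along a subsequence of $(q_m)$, $y\to x$ in $P$, and $p\in D^q(y)$. By Step 1 and Lemma 5, $\mathcal L$ is locally bounded, with nonempty values and closed graph. Every $(c,p)\in\mathcal L(x)$ has $c>0$ and the following properties.

- (a) $\rho v(x)=U(c)+\langle p,G(x)-fc\rangle$.
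- (b) The inequalities (16) hold with $v$ in place of $V^q$.
- (c) If $k\in F$ and $p_k\ne u'(c_k)$, then $p_k<u'(c_k)$, $x_k=0$ and $fc_k\ge I_k(x)$.

Properties (a) and (b) are the limits of (17) and (16). In case (c), the capacity eventually binds along the approximating sequence. So $I_k(y)/f+qy_k\to c_k$, which gives the three claims.

Define
$$\Psi(x)=\{c:(c,p)\in\mathcal L(x)\text{ for some }p\},\qquad\underline U(x)=\min_{\Psi(x)}U,$$
$$\Psi_0(x)=\{c\in\Psi(x):\ fc_k\le I_k(x)\text{ whenever }x_k=0\}.$$
The function $\underline U$ is lower semicontinuous on $\Omega$. The set $\Psi_0(x)$ is nonempty: for $y=x+q^{-2}\mathbf e$ we have $a_k(y)\to I_k(x)/f$ whenever $x_k=0$.

Over each of the finitely many subsets of $\Omega$ with a fixed set of empty nodes, $\Psi_0$ has closed graph. We may therefore choose a Borel selection $\psi(x)$ of the minimizers of $U$ on $\Psi_0(x)$. Put $\psi=0$ on $S\setminus\Omega$. By Lemma 5, $\psi$ is a strategy. By (b) and (c), $u'(\psi_k)=\partial_kv$ at the points of $P$ where $v$ is differentiable.

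**Step 3. Two inequalities along admissible pairs.** For an admissible pair $(X,C)$, write $\Delta=\rho v(X)-\frac d{dt}v(X)$ wherever the derivative exists. We claim that, for almost every such $t$ with $X(t)\in\Omega$,
$$\Delta(t)\ge\sum_{k\in F}\mathcal T(c_k,C_k(t))\quad\text{for all }c\in\Psi(X(t)),\quad\text{with equality if }c\in\Psi_0(X(t)).\tag{22}$$

By (13), $X(t)+s\dot X(t)$ has the same empty nodes as $X(t)$ for small $|s|$. Let $(c,p)\in\mathcal L(X(t))$. Property (b) and the local Lipschitz continuity of $v$ give $\frac d{dt}v(X)=\langle p,\dot X\rangle$. By (a),
$$\Delta=U(c)+\langle p,C-fc\rangle.$$
If $p_k\ne u'(c_k)$, then (c) and (13) give $C_k=I_k\le fc_k$. In that case $p_k(C_k-fc_k)\ge u'(c_k)(C_k-fc_k)$, and both sides vanish if $c\in\Psi_0$. This proves (22).

Call a pair *proper* if $\int_0^\infty e^{-\rho t}\sum_k\ell_0(C_k)\,dt>-\infty$. Replacing $\ell_0$ by $\ell_1$ gives the same notion. A proper pair from $x\in S$ lies in $\Omega$ for a.e. $t$. For $\sigma\ge1$ this follows from (13), since $C>0$ a.e. For $\sigma<1$ we have $\Omega=S$.

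Our second claim is that, along a proper pair, $v\circ X$ is finite and a.e. differentiable, and
$$v(x)\ge\int_0^\infty e^{-\rho t}\Delta(t)\,dt.\tag{23}$$

Let $\tilde X$ be the unharvested trajectory from $x+\mathbf e$. Let $Y^\epsilon$ start from $x+\epsilon\mathbf e$ with extraction $(1-\epsilon)C$. Concavity of $G$ and comparison give
$$Y^\epsilon\ge(1-\epsilon)X+\epsilon\tilde X>0.$$
Hence $v\circ Y^\epsilon$ is locally absolutely continuous. By (22) and Lemma 1,
$$v(x+\epsilon\mathbf e)\ge\int_0^Te^{-\rho t}\sum_k\ell_0((1-\epsilon)C_k)\,dt+e^{-\rho T}v(Y^\epsilon(T)).$$
We use this inequality in two ways.

First, use $Y^\epsilon\ge\epsilon\tilde X$ and (15). Let $T\to\infty$ and then $\epsilon\to0$. This gives $v(x)\ge\int_0^\infty e^{-\rho t}\sum_k\ell_0(C_k)\,dt$. Applied to the tails of the pair, it shows that $v\circ X$ is finite and that $\liminf_{T\to\infty}e^{-\rho T}v(X(T))\ge0$.

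Second, use $Y^\epsilon\ge(1-\epsilon)X$ and (21), and let $\epsilon\to0$ with $T$ fixed. Applied to the tails, this shows that
$$t\mapsto e^{-\rho t}v(X(t))+\int_0^te^{-\rho s}\sum_k\ell_0(C_k)\,ds$$
is nonincreasing. Thus $v\circ X$ is a.e. differentiable, and
$$v(x)-e^{-\rho T}v(X(T))\ge\int_0^Te^{-\rho t}\Delta\,dt.$$
Letting $T\to\infty$ proves (23).

**Step 4. Identification of $v$ with $V$.** Along a proper pair, apply (22) with $c=\psi(X(t))$. By Lemma 1, the $k$-th term is at least $\ell_0(C_k)$. When $X_k=0$ we have $C_k=I_k\ge fc_k$, so that term is at least $\ell_1(C_k)$. By (23), $v(x)$ dominates the integral in (5). Pairs that are not proper contribute $-\infty$ to (5). Hence $v\ge V$.

Conversely, let $v(x)$ be finite. Choose $x^m=x+\epsilon_m\mathbf e$, with $\epsilon_m\downarrow0$ so slowly that $V^{q_m}(x^m)\to v(x)$. Let $(X^m,C^m)$ be optimal in (12) from $x^m$, with $q=q_m$. By Lemma 5 the controls are uniformly bounded, so Lemma 3 provides a limit pair $(X,C)$.

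If $X_k(t)>0$, then $a_k(X^m(t))\to\infty$, and the reward at node $k$ eventually equals $\ell_0(C^m_k(t))$. If $X_k(t)=0$, that reward is at most $\ell_1(C_k^m(t))$. We may therefore apply Lemma 3 with $L_t(C)=\sum_ku(\beta(X_k(t))C_k/f)$. It shows that $(X,C)$ earns at least $v(x)$ in (5).

So $v=V$, and the supremum is attained. Since $W_\eta\le V\le W$, and $W_\eta$ and $W$ are finite at the same states, part (i) follows. The limit $v$ does not depend on the subsequence, which also completes the proof of Theorem 2.

**Step 5. Deviations.** Consider a play from $x$ with $J(c^1)>-\infty$. Suppose that, for all $j\ge2$,
$$U(c^j(t))\ge\underline U(X(t))\quad\text{for a.e. }t\text{ with }X(t)\in\Omega.\tag{24}$$
As in Section A.3, this holds if $c^j(t)\in\overline\psi(X(t))$, because $U\circ\psi\ge\underline U$ on the relatively open set $\Omega$.

The pair $(X,C)$ is proper, since $C\ge c^1$. Let $c$ be any minimizer of $U$ on $\Psi(X(t))$. Apply (22), and then Lemma 2 with $p=\nabla U(c)$ and $A=\mathbb R^F_+$. This gives $\Delta(t)\ge U(c^1(t))$, strictly unless $c^1(t)=c$. By (23),
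$$J(c^1)\le V(x),$$
which is (E2). Moreover, equality forces $c^1(t)$ to be the unique minimizer of $U$ on $\Psi(X(t))$ for a.e. $t$.

**Step 6. The equilibrium path.** Let $x\in S_*$, and take $x^m$ as in Step 4. Let $X^m$ be an equilibrium path of the $q_m$-game from $x^m$, with $C^m=f\psi^{q_m}(X^m)$. Lemmas 5 and 3 give a limit pair $(X,C)$ with $J(C/f)\ge V(x)$.

When $X(t)\in\Omega$, all limit points of $C^m(t)/f$ belong to $\Psi(X(t))$. By Lemma 3, the play in which everyone takes $C/f$ satisfies (24). By the equality case of Step 5, $C(t)/f$ is the unique minimizer of $U$ on $\Psi(X(t))$ for a.e. $t$. By (13), it belongs to $\Psi_0(X(t))$. It therefore equals $\psi(X(t))$. This proves (E1), and with it part (ii).

**Step 7. Other solutions of the closed-loop equation.** Let $X$ be a solution as in (iii). Step 5 gives $J(\psi(X))\le V(x)$, so we need the reverse inequality.

Outside $\Omega$ we have $\psi=0$. By (13), at a.e. time spent outside $\Omega$, every empty node has zero inflow. Strong connectivity then forces $X(t)=0$. Hence $X(t)\in\Omega$ for a.e. $t$.

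Put $\Theta(t)=e^{-\rho t}V(X(t))$. This function is upper semicontinuous, and it is locally Lipschitz on the open set of times where $X\in\Omega$. By the equality case of (22), $\dot\Theta=-e^{-\rho t}U(\psi(X))$ a.e.

Since $X$ is Lipschitz, for each $t$ there is $K_t$ such that $X(t+s)\ge(1-K_ts)X(t)$ for small $s>0$. By (21) and monotonicity, the lower right Dini derivative $D_+\Theta(t)$ exceeds $-\infty$ at every $t$ where $\Theta(t)$ is finite.

Fix $T,M,\epsilon>0$. Let $\phi=\min\{D_+\Theta,M\}$ where $\Theta$ is finite, and $\phi=0$ elsewhere. Then $\phi$ is real-valued and essentially bounded. The Vitali–Carathéodory theorem (Rudin, 1987, Theorem 2.25) gives an upper semicontinuous $\phi_0<\phi$ with $\int_0^T(\phi-\phi_0)\,dt<\epsilon$.

The function $\Theta(t)-\int_0^t\phi_0\,ds$ is upper semicontinuous and finite at $0$. Its lower right Dini derivative is positive wherever the function is finite. Its maximum on $[0,T]$ is therefore attained at $T$. Letting $\epsilon\to0$ and $M\to\infty$ gives
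$$e^{-\rho T}V(X(T))+\int_0^Te^{-\rho t}U(\psi(X))\,dt\ge V(x).$$
Since $V$ is bounded above along $X$, letting $T\to\infty$ proves (iii). ∎

### A.5. Other proofs

**Proof of Corollary 1.** (i) The bounds $W_\eta\le V\le W$ follow from $\eta\le\beta\le1$. Along a spillover pair $\beta=1$, so monotonicity of $V$ gives $V\ge W^{\rm sp}$.

(ii) Sufficiency follows from (i). For necessity, take the maximizer $(X,C)$ constructed in Step 4. It has $C>0$ a.e. For $\sigma\ge1$ this holds because its payoff is finite. For $\sigma<1$ we have $\Omega=S$, and it follows from $C^m\ge\kappa c^{q_m}$ and the uniform lower bound of Step 1.

If $V(x)=W(x)$, then
$$\int_0^\infty e^{-\rho t}\sum_ku(\beta(X_k)C_k/f)\,dt=W(x)\ge J(C/f).$$
This forces $\beta(X_k)=1$ a.e. for every $k\in F$. So $(X,C)$ is the spillover pair, and it attains $W(x)$.

(iii) If $n=1$, there is no inflow. By (13), $C=0$ a.e. on $\{X=0\}$, so (5) equals $W_\eta$.

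On any network, $V\ge W_\eta$, so their gradients agree at interior contact points where both exist. In every case of Table 1, $\nabla W_\eta=f^{1-\sigma}\kappa^\sigma\nabla W$. By (9), $\psi_k=(f/\kappa)(f\partial_kW)^{-1/\sigma}=\mu\psi^*_k$. ∎

**Proof of Corollary 2.** The spillover pair from $\bar x$ is stationary, with catch $\bar I=I_1(\bar x)>0$. By Corollary 1(ii), we must decide when it is optimal for the planner.

Let $A$ be the Jacobian of $G$ at $\bar x$. It is an irreducible Metzler matrix. Concavity gives $A_{RR}\bar x_R\le G_R(\bar x)=0$, so $\rho\,\mathrm{Id}-A_{RR}$ has a nonnegative inverse. Define
$$\pi_1=1,\qquad\pi_R^\top=A_{1R}(\rho\,\mathrm{Id}-A_{RR})^{-1}\ge0.$$
Then $\pi^\top A=\rho\pi^\top+(s,0,\dots,0)$ for a scalar $s$. Multiplying by the positive right eigenvector of $A$ shows that $s$ has the sign of $\lambda-\rho$.

For an admissible pair from $\bar x$, let $r=\langle\pi,G(\bar x)+A(X-\bar x)-G(X)\rangle$. By concavity, $r\ge0$. Integrating the derivative of $e^{-\rho t}\langle\pi,X-\bar x\rangle$ gives
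$$\int_0^\infty e^{-\rho t}(C-\bar I)\,dt=\int_0^\infty e^{-\rho t}(sX_1-r)\,dt.\tag{25}$$

If $s\le0$, the left side of (25) is nonpositive for every pair. By concavity of $u$, the spillover pair is then optimal.

If $s>0$, prescribe $X_1=\epsilon\phi$, where $\phi\ge0$ is smooth, nonzero and compactly supported in $(0,\infty)$. Let the reserves follow their equations, and define $C$ by the first component of (2). Then
$$\bar x_R\le X_R(t)\le(1+K\epsilon)\bar x_R\qquad\text{for all }t.$$
The lower bound follows from comparison. The upper bound follows from Gronwall's lemma up to the end of the support of $\phi$. It persists afterwards because $G_R(\theta\bar x)\le0$ for $\theta\ge1$.

Hence $C=\bar I+O(\epsilon)>0$ and $r=o(\epsilon)$, uniformly in $t$. By (25), the payoff per agent changes by
$$\epsilon\,\frac sf\,u'(\bar I/f)\int_0^\infty e^{-\rho t}\phi\,dt+o(\epsilon).$$
This is positive for small $\epsilon$, so the spillover pair is not optimal. ∎
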